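# Learning to Disagree: The Ultimatum Game with Divisible Money

Claude

*Autonomous unpublished manuscript*

This paper studies imitative learning in the Ultimatum Game when offers form a continuum, responders use cutoff rules, and both populations are subject to small, diffuse noise. If the lowest feasible offer exceeds the responder's outside option, every trajectory ends up near the subgame-perfect outcome, however much noisier responders are than proposers. If the lowest offer equals a positive outside option, and responders are not much less noisy than proposers, no trajectory does: the probability of disagreement keeps returning to a level that does not shrink with the noise. Under the same condition on relative noise, with unrestricted offers and a positive outside option, every rest point of the uniformly perturbed replicator dynamics exhibits such disagreement. In alternating-offers bargaining with separate populations for each round, delay therefore survives at every rest point as the noise vanishes. *Journal of Economic Literature* Classification Numbers: C72, C73, C78.

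## 1. The Ultimatum Game with Divisible Money

A proposer offers a responder a share $\sigma$ of a dollar. The offer may be any real number between a minimum $m$ and $1$. If the responder agrees, the dollar is divided accordingly. Otherwise the proposer receives nothing and the responder takes an outside option worth $v<1$. Backward induction predicts that the proposer offers $\max\{m,v\}$ and that the responder always agrees. Experiments since Güth *et al.* (1982) have contradicted both halves of this prediction.

Gale, Binmore and Samuelson (1995), henceforth GBS, argued that people who learn by trial and error have no need to arrive at it. A threat to refuse low offers costs almost nothing when low offers are rare. If responders are noisy enough relative to proposers, noise replenishes such threats as fast as learning removes them. GBS prove this for a game with two offers and explain why it should hold for a wide class of learning rules. With forty offers, their calculations give the responder a little over a fifth of the pie.

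This paper asks what the same kind of learning selects when money is divisible. The answer differs both from theirs and from backward induction. Threats cease to earn the responder a lasting premium, but arbitrarily little noise can cause a substantial amount of disagreement.

Sections 2–4 treat all trajectories of a broad class of imitative dynamics, with $m>0$ and with noise whose densities are bounded above and away from zero.

- If $v<m$ and the noise is small, every trajectory ends up near the subgame-perfect outcome, with an error proportional to the noise (Proposition 1). The ratio of the two noise levels, which is decisive in GBS, is unrestricted.
- If $v=m$, the noise is small, and responders are at least a fixed fraction as noisy as proposers, no trajectory stays near the subgame-perfect outcome. The probability of disagreement repeatedly exceeds a positive constant independent of the noise level (Proposition 2).

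The second conclusion is a stronger failure of subgame perfection than the one in GBS's two-offer game, where the imperfect attractor coexists with a perfect one.

Sections 5 and 6 allow every offer in $[0,1]$. They treat all rest points of the replicator dynamics with small uniform noise, under the same lower bound on the responders' relative noise.

- If $v>0$, offers concentrate at $v$ and the probability of disagreement is bounded away from zero (Proposition 3). When $v<\frac12$ and responders are much the noisier population, its limit has an explicit formula (Proposition 4). An outside option of ten cents leads to disagreement 22% of the time.
- If $v=0$, offers and disagreement both vanish with the noise (Proposition 5).
- In the alternating-offers games of Ståhl (1972) and Rubinstein (1982), the next round supplies the outside option. With separate populations for each round, delay survives as the noise vanishes, although information is complete (Proposition 6).

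Binmore and Samuelson (1999) develop the GBS mechanism into a theory of drift, and Cressman and Schlag (1998) and Hart (2002) study when evolution supports backward induction. All three concern finite games. Akdeniz and van Veelen (2023) attribute the GBS results to bias in the mutations. We retain the GBS form of mutation and change the set of offers.

The closest work with a continuum of offers is by Seymour (2000) and Ruijgrok and Ruijgrok (2005). The latter model mutation as diffusion and report that the mean offer seems to approach zero slowly with the mutation rate. As they describe it, Seymour finds that exogenous mutation can produce solutions far from subgame perfection, depending on its form and intensity. Our results concern small noise that is diffuse in both populations.

One ingredient comes from population genetics. In Kingman's (1978) model, a stationary distribution can have an atom at the fittest type only if the reciprocal of the fitness deficit is integrable (see also Bürger and Bomze (1996)). Lemma 4 uses this observation, and Lemma 3 is a counterpart for two interacting populations out of equilibrium.

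For alternating offers, Binmore *et al.* (1998) study the evolutionary stability of automata. Van Damme *et al.* (1990) show that a smallest money unit can make delay subgame-perfect. The delay found here occurs with divisible money, where subgame perfection excludes it.

## 2. Noisy Learning

In Sections 2–4, $0<m<1$ and $0\le v\le m$. As in GBS, a responder's strategy is a cutoff $c\in[0,1]$, and she accepts $\sigma$ if and only if $\sigma\ge c$.

The state at time $t$ consists of probability measures $x_t$ on the offers $[m,1]$ and $y_t$ on the cutoffs $[0,1]$. We usually suppress $t$. Writing $Y(\sigma)=y([0,\sigma])$, the payoffs to an offer and to a cutoff are

$$\pi(\sigma)=(1-\sigma)Y(\sigma),\qquad u(c)=v+\int_{\sigma\ge c}(\sigma-v)\,dx.$$

The mean offer and the probability of disagreement are

$$\bar\sigma=\int\sigma\,dx,\qquad R=\int(1-Y)\,dx.$$

A *learning path* is a path of states, with any initial condition, along which the measure of each Borel set $S$ is absolutely continuous in time and satisfies, almost everywhere,

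$$\dot x(S)=\int_S f_t\,dx+\delta_{\rm I}(t)\big(\theta(S)-x(S)\big),\tag{1}$$

$$\dot y(S)=\int_S g_t\,dy+\delta_{\rm II}(t)\big(\psi(S)-y(S)\big).\tag{2}$$

We fix $K\ge1$ and make three assumptions.

**(A1)** The growth rates are measurable, $\int f_t\,dx=0$, and whenever $\pi(\sigma)\ge\pi(\sigma')$,

$$K^{-1}\big(\pi(\sigma)-\pi(\sigma')\big)\le f_t(\sigma)-f_t(\sigma')\le K\big(\pi(\sigma)-\pi(\sigma')\big).$$

The same conditions relate $g_t$ to $y$ and $u$.

**(A2)** The noise distributions $\theta$ on $[m,1]$ and $\psi$ on $[0,1]$ have densities between $1/K$ and $K$.

**(A3)** The noise levels $\delta_{\rm I}(t)$ and $\delta_{\rm II}(t)$ lie in an interval $[\delta_0,\delta]$ with $\delta_0>0$.

The noisy replicator dynamics of GBS are the case $f=(1-\delta_{\rm I})(\pi-\bar\pi)$ and $g=(1-\delta_{\rm II})(u-\bar u)$, where bars denote population averages.[^1] Assumption (A3) admits their endogenous noise, which rises as the stakes fall.

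[^1]: These equations are locally Lipschitz in the variation norm, so solutions exist as in Oechssler and Riedel (2001). Our arguments apply to any path satisfying (1)–(2).

Until the end of Section 4, $C$ denotes a constant that may change from line to line and depends only on $m$ and $K$. In particular, it does not depend on $\delta_0$. "Eventually" means for all sufficiently large $t$, and $o(1)$ refers to $t\to\infty$.

We begin with the responders. Cutoffs in $O=[0,m]$ accept every offer and are always optimal. Put

$$p=\psi(O),\qquad L=K^2/m,\qquad \lambda=m/(2K),$$

so that $p\ge2\lambda$ and $K/p\le L$. Define

$$\ell(s)=\int_{[m,s)}(\sigma-v)\,dx,\qquad G=\bar\sigma-v.$$

Thus $\ell(s)\le G$ is the loss from using the cutoff $s$. For an interval $J\subset(m,1]$ of length $|J|>0$, let

$$\zeta_J=\frac{y(J)/\psi(J)}{y(O)/p},\qquad\text{so that}\qquad y(J)\le L\,\zeta_J\,|J|\,y(O).\tag{3}$$

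Equation (2) gives

$$\dot\zeta_J=-\gamma_J\zeta_J+\mu(1-\zeta_J),\qquad \mu=\delta_{\rm II}\,p/y(O),\tag{4}$$

where $\gamma_J$ is the common value of $g$ on $O$ minus its $y$-average on $J$.[^2] By (A1),

$$0\le \ell(s)/K\le\gamma_J\le KG\qquad\text{if }J\subset(s,1].\tag{5}$$

[^2]: Since $|f|,|g|\le K$, every nondegenerate interval of strategies has positive mass when $t>0$. The ratios in this and the next section are therefore well defined.

As $\mu\ge p\delta_0$, it follows that $\limsup\zeta_J\le1$. Taking $J=(m,1]$ shows that $y(O)\ge p-o(1)$. Hence, eventually,

$$2\lambda\delta_{\rm II}\le\mu\le2\delta_{\rm II}.\tag{6}$$

For offers $\sigma<\sigma'$ and $J=(\sigma,\sigma']$, we have $\pi(\sigma')-\pi(\sigma)=(1-\sigma')y(J)-|J|\,Y(\sigma)$. By (3),

$$-|J|\le\pi(\sigma')-\pi(\sigma)\le|J|\,y(O)\,(L\zeta_J-1).\tag{7}$$

In particular,

$$|\pi(\sigma')-\pi(\sigma)|\le L|\sigma'-\sigma|+o(1).\tag{8}$$

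The error is uniform in $\sigma$ and $\sigma'$. Indeed, $\pi(\sigma)+\sigma$ is nondecreasing, so an upper bound on the increments of $\pi$ over a finite partition extends to all pairs, with an error proportional to the mesh.

Call $s\in[m,1]$ a *ceiling* of the path if

$$\pi(\sigma')-\pi(\sigma)\le-\lambda(\sigma'-\sigma)+o(1)\quad\text{uniformly for }s\le\sigma\le\sigma'\le1.\tag{9}$$

Above a ceiling, it does not pay in the long run to offer more. The point $1$ is trivially a ceiling. By (8), the ceilings form a closed interval $[s^*,1]$. From (7) and the same partition argument we obtain the following test:

$$\text{if }\limsup\zeta_J\le\frac1{2L}\text{ for every }J\subset(s,1],\text{ then }s\text{ is a ceiling.}\tag{10}$$

## 3. Near Misses

This section shows that proposers cannot gather at a ceiling without also making many offers just below it. Intervals of offers are intersected with $[m,1]$, and empty intervals are ignored.

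**LEMMA 1.** *Let $A$ and $B$ be nondegenerate intervals of offers, let $\xi=x(B)/x(A)$, and let $\kappa\ge0$.*

(a) *If $\sup_B\pi\le\inf_A\pi+\kappa+o(1)$, then $\limsup\xi\le\big(\theta(B)+K\kappa/\delta_0\big)/\theta(A)$.*

(b) *Whenever $\sup_B\pi\le\inf_A\pi-\kappa$, we have $\dot\xi\le-\kappa\xi/K+\delta\,\theta(B)/x(A)$.*

*Proof.* Let $f_A$ and $f_B$ be the $x$-averages of $f$ on $A$ and $B$. By (1),

$$\dot\xi=(f_B-f_A)\xi+\delta_{\rm I}\big(\theta(B)-\theta(A)\xi\big)/x(A),$$

which gives (b). For (a), exchange the roles of $A$ and $B$, put $\chi=1/\xi$, and fix $\kappa'>\kappa$. Eventually, whenever $\chi\le\theta(A)/\theta(B)$,

$$\dot\chi\ge-K\kappa'\chi+\delta_0\big(\theta(A)-\theta(B)\chi\big).$$

Hence $\liminf\chi\ge\delta_0\theta(A)/(K\kappa'+\delta_0\theta(B))$. Now let $\kappa'\downarrow\kappa$. ∎

Set $q=1+L/\lambda$ and $M=2K(4+K^2)/\lambda$. The next lemma disposes of offers far above a ceiling.

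**LEMMA 2.** *Let $s$ be a ceiling with $d=s-m\ge M\delta$. Eventually,*

$$x([m,m+2qd])\ge1/C\qquad\text{and}\qquad\int_{\sigma>m+2qd}(\sigma-m)\,dx\le C\delta.$$

*Proof.* Put $e=qd$ and $A=[m,m+e]$. We may assume that $m+2e<1$. For $\sigma'\in A$ and $\sigma\ge m+e$,

$$\pi(\sigma)\le\pi(\sigma')-\lambda(\sigma-m-e)+o(1).\tag{11}$$

If $\sigma'\ge s$, this follows from (9). If $\sigma'<s$, apply (9) between $s$ and $\sigma$, apply (8) between $\sigma'$ and $s$, and use $\lambda(q-1)d=Ld$.

Let $F_k=(m+2^{k-1}e,\,m+2^ke]$ for $k\ge1$, let $F=(m+2e,1]$, and put $\xi=x(F)/x(A)$. Lemma 1(a) with $\kappa=0$ gives $\limsup x(F_1)/x(A)\le K^2$. Thus eventually $1/x(A)\le2+K^2+\xi$. Lemma 1(b) with $\kappa=\lambda e/2$ then gives, eventually,

$$\dot\xi\le-(4+K^2)\delta\xi+\delta(2+K^2+\xi).$$

So eventually $\xi\le1$ and $x(A)\ge1/(3+K^2)$, which proves the first claim.

For $k\ge2$, inequality (11) eventually allows Lemma 1(b) to be applied to $F_k$ with $\kappa=\lambda2^{k-3}e$. Since $\theta(F_k)\le K2^{k-1}e$, we obtain $x(F_k)\le C\delta$ eventually. Only finitely many $F_k$ are nonempty, and the corresponding numbers $2^ke$ sum to less than $4$. The second claim follows. ∎

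We can now show that cutoffs slightly *below* a ceiling are penalized, up to a constant factor and an error $\delta$, as heavily as refusing everything.

**LEMMA 3.** *There is a constant $C_1\ge1$, depending only on $m$ and $K$, with the following property. If $s$ is a ceiling with $d=s-m\ge M\delta$, then for some $\eta\in(0,d)$, eventually,*

$$\gamma_J\ge G/C_1-\delta\qquad\text{for every }J\subset(s-\eta,1].$$

*Proof.* Choose an integer $n>K^2(1+4q+4L/\delta_0)$ and put $\eta=2^{-n-1}d$. For $k=1,\dots,n$, define

$$A_k=[s-2^k\eta,\;s-2^{k-1}\eta),\qquad B_k=(s+4q2^{k-1}\eta,\;s+4q2^k\eta],$$

and let $B_0=[s-\eta,\,s+4q\eta]$. The intervals $A_k$ partition $[s-d/2,s-\eta)$. The intervals $B_0,\dots,B_n$ cover $[s-\eta,m+2qd]$.

By (8), $\pi\ge\pi(s)-L2^k\eta-o(1)$ on $A_k$. By (9), $\pi\le\pi(s)-2L2^k\eta+o(1)$ on $B_k$ when $k\ge1$. Lemma 1(a) with $\kappa=0$ gives

$$\limsup x(B_k)/x(A_k)\le4qK^2.$$

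On $B_0$, (8) and (9) give $\pi\le\pi(s)+L\eta+o(1)$. Apply Lemma 1(a) to $A_k$ and $B_0$ with $\kappa=L2^{k+1}\eta$. The payoff gap and the length of $A_k$ are both proportional to $2^k\eta$, so the resulting bound does not depend on $k$:

$$\limsup\frac{x(B_0)}{x(A_k)}\le\frac{K(1+4q)\eta+KL2^{k+1}\eta/\delta_0}{2^{k-1}\eta/K}\le K^2\Big(1+4q+\frac{4L}{\delta_0}\Big)<n.$$

Eventually each of the $n$ disjoint intervals $A_k$ therefore has mass at least $x(B_0)/n$. Summing both comparisons over $k$ yields

$$x([s-\eta,m+2qd])\le C\,x([s-d/2,s-\eta)).$$

On the interval on the left, $\sigma-v\le m-v+2qd$. On the interval on the right, $\sigma-v\ge m-v+d/2$. These bounds differ by a factor of at most $4q$, and so

$$\int_{[m,m+2qd]}(\sigma-v)\,dx\le C\,\ell(s-\eta).\tag{12}$$

By the second claim of Lemma 2, the remaining offers contribute at most $C\delta+(m-v)$ to $G$. By the first claim, $m-v$ is at most $C$ times the left side of (12). Hence $G\le C\ell(s-\eta)+C\delta$ eventually, and (5) completes the proof. ∎

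## 4. Perfection or Disagreement?

Both propositions in this section rest on the same step. Suppose that $m+M\delta<1$. Let $s=\max\{s^*,m+M\delta\}$, and take $\eta$ from Lemma 3. If $s-\eta$ passes the test (10), then $s^*<s$, and therefore $s=m+M\delta$. Lemma 2 then bounds the mean offer. Thus there is a constant $C_2$, depending only on $m$ and $K$, such that

$$s-\eta\text{ passes (10)}\quad\Longrightarrow\quad s=m+M\delta\ \text{ and eventually }\ \bar\sigma-m\le C_2\delta.\tag{13}$$

**PROPOSITION 1.** *Assume* (A1)–(A3) *and $0\le v<m$. There is a constant $C$, depending only on $m$ and $K$, such that if $\delta\le(m-v)/C$, every learning path satisfies*

$$\limsup_{t\to\infty}\bar\sigma_t\le m+C\delta,\qquad\limsup_{t\to\infty}R_t\le\frac{C\delta}{m-v}.$$

*Proof.* Since $G\ge m-v$, Lemma 3 eventually gives $\gamma_J\ge(m-v)/(2C_1)$ for $J\subset(s-\eta,1]$. By (4) and (6),

$$\limsup\zeta_J\le\frac{4C_1\delta}{m-v}\le\frac1{2L}.$$

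The first claim now follows from (13). Only cutoffs above $m$ ever refuse, so (3) gives

$$R\le y((m,s])+y((s,1])\le LM\delta+\frac{4LC_1\delta}{m-v}+o(1).\qquad∎$$

The numerical model of GBS has $v=0$ and a lowest offer of $m=\frac1{40}$. Proposition 1 says that filling in the gaps between their forty strategies removes every attractor far from subgame perfection, once the noise is small.

We turn to the case $v=m$. After a change of origin and scale, this is the textbook Ultimatum Game, with offers in $[0,1]$ and no outside option, and with noise that gives positive probability to accepting everything.

**PROPOSITION 2.** *Assume* (A1)–(A3) *and $v=m>0$. There are constants $C$ and $r>0$, depending only on $m$ and $K$, such that if $\delta\le1/C$, every learning path has the following properties.*

(a) $\liminf_{t\to\infty}\bar\sigma_t\le m+C\delta$.

(b) *If $\delta_{\rm II}(t)\ge\delta/K$ for all $t$, then $\limsup_{t\to\infty}R_t\ge r$.*

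With constant noise levels and $\delta=\max\{\delta_{\rm I},\delta_{\rm II}\}$, the condition in (b) is just $\delta_{\rm II}\ge\delta_{\rm I}/K$.

*Proof.* Here $G=\bar\sigma-m$. For (a), suppose that eventually $G\ge C_1(1+4L)\delta$, since otherwise there is nothing to prove. Lemma 3 gives $\gamma_J\ge4L\delta$ for $J\subset(s-\eta,1]$. By (4) and (6), $s-\eta$ passes (10), and (13) applies.

For (b), suppose that eventually $R\le r$. Let $H=(1-\lambda(1-m)/2,\,1]$. Offers in $H$ earn at most $\lambda(1-m)/2$, while offers in $[m,(1+m)/2]$ earn at least $\lambda(1-m)-o(1)$. By Lemma 1(a), eventually $1-x(H)\ge1/C$. Cutoffs in $H$ refuse all offers outside $H$, so $R\ge(1-x(H))\,y(H)$. Writing $z=\zeta_H$, we conclude that eventually

$$z\le Cr.\tag{14}$$

By (6), eventually $\delta\le C_3\mu$, where $C_3=K/(2\lambda)$. Put $\alpha=1/(2KC_1)\le\frac12$. Fix $J\subset(s-\eta,1]$ and let $\Phi=\log\zeta_J-\alpha\log z$. From (4), (5) and Lemma 3, eventually

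$$\dot\Phi\le-\frac G{C_1}+\delta+\alpha KG+\mu\Big(\frac1{\zeta_J}-\frac\alpha z\Big)\le\mu\Big(C_3+\frac1{\zeta_J}-\frac\alpha z\Big).$$

When $\Phi\ge0$ and $z\le1$, we have $1/\zeta_J\le z^{-1/2}$. If $r$ is small enough, (14) therefore implies that $\dot\Phi\le-\mu\le-p\delta_0$ whenever $\Phi\ge0$. Hence eventually $\Phi\le0$ and $\zeta_J\le(Cr)^\alpha$.

After reducing $r$ if necessary, $s-\eta$ passes (10). By (13), eventually $G\le C_2\delta\le C_2C_3\mu$. Now (4) and (5) give

$$\dot z\ge\mu\big(1-(1+KC_2C_3)z\big),$$

so $\liminf z\ge1/(1+KC_2C_3)$. For small $r$ this contradicts (14). Each restriction placed on $r$ depends only on $m$ and $K$. ∎

The forces at work can be described informally. Suppose that most proposers offer $s$. A mistaken offer of $s-\varepsilon$ costs its maker an amount of order $\varepsilon$, so such offers accumulate to a density of order $\delta_{\rm I}/\varepsilon$. A responder who refuses one loses about $s-v$. On a fixed grid, $\varepsilon$ is bounded below, and sufficiently noisy responders can absorb the resulting pressure. With divisible money, the integral of $1/\varepsilon$ diverges. Making proposers less noisy merely increases the number $n$ of intervals needed in Lemma 3.

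Offers are thus worn down until they approach $m$. If $v<m$, a refusal still costs something, and responders learn to accept. If $v=m$, the cost of a refusal falls to the order of the noise. Learning can then no longer prevent a fixed fraction of the responders from drifting to high cutoffs.

## 5. Outside Options

We now set $m=0$, so that proposers may offer less than the outside option. For use in Section 6, we also give the proposer an outside option $w$. We assume that $v,w\ge0$ and $v+w\le\rho$, where $\rho<1$ is fixed. Measured from the outside options, payoffs are

$$\pi(\sigma)=a(\sigma)Y(\sigma),\quad\text{where }a(\sigma)=1-w-\sigma,\qquad u(c)=\int_{\sigma\ge c}(\sigma-v)\,dx.$$

We study the rest points of (1)–(2) with $f=\pi-\bar\pi$, $g=u-\bar u$, uniform noise distributions, and constant positive noise levels.[^3] Write $\phi=\delta_{\rm II}/\delta_{\rm I}$. Rest points exist, by Lemma 6 below. From now on, $C$ depends only on $\rho$ and $K$.

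[^3]: The GBS equations carry a factor $1-\delta_k$ in front of the learning term. They have the same rest points as ours with noise levels $\delta_k/(1-\delta_k)$.

**LEMMA 4.** *At a rest point, $x$ and $y$ have positive continuous densities. Put $\Lambda=\bar\pi+\delta_{\rm I}$, $D=\Lambda-aY$ and $W=1/y$. Then*

$$x=\frac{\delta_{\rm I}}D,\qquad W'=\frac{\sigma-v}{\phi D},\qquad D'=Y-\frac aW,\tag{15}$$

*and $Y(\sigma)\ge\sigma-v$. Moreover, the function*

$$E=WY-\sigma-a\log W-\phi^{-1}(\sigma-v)\log D$$

*satisfies $E'=\log W-\phi^{-1}\log D$.*

*Proof.* With $U=\bar u+\delta_{\rm II}-u$, the rest-point conditions are $D\,dx=\delta_{\rm I}\,d\sigma$ and $U\,dy=\delta_{\rm II}\,dc$. So $D$ and $U$ are positive Lebesgue-almost everywhere and have integrable reciprocals.

We have $0\le U(c)-U(v)\le|c-v|$. Integrability forces $U(v)>0$, so $y$ has the bounded density $\delta_{\rm II}/U$. Then $D$ is Lipschitz, and integrability forces $D>0$ everywhere. Hence $x$ has the continuous density $\delta_{\rm I}/D$. Differentiating $W=U/\delta_{\rm II}$ and $D$ gives (15).

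Since $W$ increases on $[v,1]$, $Y$ is concave there, and so $Y(\sigma)\ge(\sigma-v)/(1-v)\ge\sigma-v$ on that interval. Finally, $WY'=1$ and $a'=-1$, so

$$E'=\log W-\phi^{-1}\log D+W'\Big(Y-\frac aW\Big)-\frac{\sigma-v}{\phi D}D'.$$

By (15), the last two terms cancel. ∎

The function $W$ falls on $[0,v]$ and rises on $[v,1]$. As $1/W$ integrates to one, $W(v)\le1\le W(0)+W(1)$. Integrating $|W'|$ gives

$$\int|\sigma-v|\,dx=\delta_{\rm II}\big(W(0)+W(1)-2W(v)\big).\tag{16}$$

Integrating $E'$ over $[0,1]$ gives the identity on which this section depends:

$$W(1)-1+w\log W(1)+(1-w)\log W(0)-\int_0^1\log W\,d\sigma=\Delta,\tag{17}$$

where

$$\Delta=\phi^{-1}\Big[(1-v)\log D(1)+v\log D(0)-\int_0^1\log D\,d\sigma\Big].$$

An outcome of the GBS kind, with offers well above $v$, would require $W(1)$ to be of order $1/\delta_{\rm II}$. Identity (17) rules this out because it balances $W(1)$ against logarithms. The next lemma supplies the necessary bounds.

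**LEMMA 5.** *Suppose that $\phi\ge1/K$ and $\delta_{\rm I}\le(1-\rho)^2/8$. At a rest point,*

(a) $(1-\rho)^2/4\le\Lambda<2$, $\;D<3$, *and* $\;1-R\ge(1-\rho)^2/8$;

(b) $v\le W(0)\le C$;

(c) $-\int_0^1\log D\,d\sigma\le2+\log\big(\phi(W(0)+W(1))\big)$.

*Proof.* (a) Since $D>0$ and $Y(\sigma)\ge\sigma-v$, we have $\Lambda>\max aY\ge(1-v-w)^2/4$. Also $\bar\pi\le1$, $D\le\Lambda+w$, and $1-R\ge\bar\pi=\Lambda-\delta_{\rm I}$.

(b) The lower bound follows from $1\ge Y(v)\ge v/W(0)$. If $W(0)>2/\Lambda$, choose $\sigma_1\in(0,v)$ with $W(\sigma_1)=2/\Lambda$. On $[0,\sigma_1]$ we have $Y\le\Lambda/2$ and hence $D\ge\Lambda/2$. Integrating $W'$ gives $W(0)\le(2+K)/\Lambda$.

(c) By Jensen's inequality and (15),

$$\int_0^1\log\frac{|\sigma-v|}{D}\,d\sigma\le\log\int_0^1\phi|W'|\,d\sigma\le\log\big(\phi(W(0)+W(1))\big).$$

It remains to note that $-\int_0^1\log|\sigma-v|\,d\sigma\le1+\log2$. ∎

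**PROPOSITION 3.** *Let $v>0$ and $\phi\ge1/K$. There is a constant $C$, depending only on $\rho$ and $K$, such that if $\delta_{\rm II}\le1/(C\log(2/v))$, every rest point satisfies*

$$\int|\sigma-v|\,dx\le C\delta_{\rm II}\log\frac2v,\qquad\frac1{C\log(2/v)}\le R\le1-\frac1C.$$

*Proof.* By Lemma 5 and the inequality $\phi^{-1}\log\phi\le1$, we have $\Delta\le C+K\log(W(0)+W(1))$. The shape of $W$ gives $\int_0^1\log W\le v\log W(0)+(1-v)\log W(1)$. Substituting in (17) and using Lemma 5(b),

$$W(1)\le1+(1-v-w)\log\frac{W(1)}{W(0)}+\Delta\le C+\log\frac1v+(1+K)\log\big(C+W(1)\big).$$

Hence $W(1)\le C\log(2/v)$, and (16) gives the first claim.

The density of cutoffs on $[v,1]$ is at least $1/W(1)$. Thus $1-Y(\sigma)\ge(1-v-|\sigma-v|)/W(1)$ for every $\sigma$. Integrating with respect to $x$ gives $R\ge(1-\rho)/(2W(1))$ when $\delta_{\rm II}\log(2/v)$ is small enough. The upper bound on $R$ is in Lemma 5(a). ∎

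In the case emphasized by GBS, where responders are much noisier than proposers, the limit can be calculated.

**PROPOSITION 4.** *Consider a sequence of rest points along which $\delta_{\rm II}\to0$ and $\phi\to\infty$, while the outside options converge to values with $0<v<1-v-w$. Put $\omega_0=v/(1-v-w)$, and let $\omega$ be the unique number greater than one satisfying*

$$\omega-\log\omega=\omega_0-\log\omega_0.\tag{18}$$

*Then offers concentrate at $v$, and*

$$R\to R^*=\frac{1-v}{1-v+(1-v-w)\omega}.$$

*The limiting cutoff is uniform on $[0,v]$ with probability $1-R^*$ and uniform on $[v,1]$ with probability $R^*$.*

*Proof.* By Proposition 3 and its proof, $W$ is uniformly bounded and offers concentrate at $v$.

On $[0,v]$ we have $Y\le\sigma/W$, so $D'\le-(1-w-2v)/W(0)$. Hence $D(\sigma)$ is at least a fixed positive multiple of $v-\sigma$. By (15), $W(0)-W(v)=O(1/\phi)$. In particular, $W$ is bounded away from zero.

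On $[v,1-w]$,

$$D''=2/W+aW'/W^2\ge2/W.\tag{19}$$

Let $\hat\sigma$ minimize $D$ on this interval. The density of offers increases on $[0,\hat\sigma]$, so concentration at $v$ implies that $\hat\sigma\to v$. On $[\hat\sigma,1-w]$ we have $D'\ge0$ and $D(\sigma)\ge(\sigma-\hat\sigma)^2/W(1)$. On $[1-w,1]$ we have $D\ge\Lambda$. Therefore $W(1)-W(\sigma)=O(1/\phi)$ for each fixed $\sigma>v$.

Any subsequence thus has a further subsequence along which $W$ converges to a positive constant $W_-$ on $[0,v)$ and to a positive constant $W_+$ on $(v,1]$. The functions $Y$ are uniformly Lipschitz, so $R$ tends to a limit $R^*$ with

$$R^*=(1-v)/W_+,\qquad1-R^*=v/W_-.$$

Since $D(0),D(1)\ge\Lambda$, Lemma 5 shows that $\Delta\to0$. In the limit, (17) reads

$$W_+-1=(1-v-w)\log(W_+/W_-).$$

Define $\omega=(1-R^*)W_+/(1-v-w)$. Then $W_+/W_-=\omega/\omega_0$ and $W_+-1=(1-v-w)(\omega-\omega_0)$, so $\omega$ solves (18). The inequality $D'\ge0$ on $[\hat\sigma,1-w]$ says that $YW\ge a$ there, which gives $\omega\ge1$ in the limit. As $\omega_0<1$, this identifies $\omega$, and hence $R^*$, $W_-$ and $W_+$, independently of the subsequence. ∎

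Table I evaluates the formula. The limit is a Nash equilibrium in which the proposer makes the subgame-perfect offer and is often refused. He does not raise his offer because the cutoffs of those who refuse are spread too thinly for a concession to pay.

**TABLE I.** Limiting probability of disagreement when $w=0$

| $v$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $R^*$ | 0.13 | 0.22 | 0.28 | 0.34 | 0.41 |

It remains to consider the game without outside options. It differs from the rescaled game of Proposition 2 because uniform noise now gives probability zero to accepting everything.

**PROPOSITION 5.** *Let $v=w=0$ and $\phi\ge1/K$. For small $\delta_{\rm II}$, every rest point satisfies $\bar\sigma\le C\delta_{\rm II}\log(1/\delta_{\rm II})$. Along any sequence of such rest points with $\delta_{\rm II}\to0$, we have $R\to0$.*

*Proof.* Now $W$ is increasing, and $W(\sigma)\ge\sigma$ because $Y\le1$. Choose $\tau\in[\delta_{\rm II},2\delta_{\rm II}]$ at which the density of offers is at most $1/\delta_{\rm II}$. Then $D(\tau)\ge\delta_{\rm I}\delta_{\rm II}$ and $\delta_{\rm II}\le W(\tau)\le1+\tau/\delta_{\rm II}\le3$. Consequently,

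$$E(\tau)\le3+\log\frac1{\delta_{\rm II}}+2\delta_{\rm I}\log\frac1{\delta_{\rm I}\delta_{\rm II}}\le C+\log\frac1{\delta_{\rm II}}.$$

Lemma 5 gives $E(1)\ge W(1)-C$ and $\int_\tau^1E'\le C+(1+K)\log W(1)$. Hence $W(1)\le C\log(1/\delta_{\rm II})$, and (16) gives the first claim.

Fix $\varepsilon\in(0,1)$. Since $\bar\sigma\to0$ and $1-R\ge1/C$, we have $\liminf Y(\varepsilon)\ge1/C$. But $W(0)\le\varepsilon/Y(\varepsilon)$ and $\varepsilon$ is arbitrary, so $W(0)\to0$. In (17), $\Delta\ge0$ because $D\le D(1)=\Lambda$, and $\int_0^1\log W\ge-1$. Thus $W(1)\ge-\log W(0)\to\infty$.

We claim that $W(\varepsilon)\to\infty$ as well. Suppose instead that $W(\varepsilon)\le N$ along a subsequence. By (19), $D$ is convex. Its minimizer $\hat\sigma$ is at most $2\bar\sigma$, since the density of offers increases on $[0,\hat\sigma]$. So $\hat\sigma\to0$, and (19) gives $D\ge(\varepsilon-\hat\sigma)^2/N$ on $[\varepsilon,1]$. By (15), $W(1)$ is then bounded, a contradiction.

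It follows that $1-Y(\varepsilon)\le1/W(\varepsilon)\to0$. Therefore

$$1-R\ge\Lambda-\delta_{\rm I}\ge(1-\varepsilon)Y(\varepsilon)-\delta_{\rm I}\to1-\varepsilon.$$

Since $\varepsilon$ is arbitrary, $R\to0$. ∎

## 6. Alternating Offers

Two players now take turns proposing for at most $T$ rounds, where $2\le T\le\infty$. An agreement in round $n$ is discounted by $\rho^{n-1}$, with $0<\rho<1$. Failure to agree yields nothing. In the subgame-perfect equilibrium, the first offer is accepted.

We assign a population of proposers and a population of responders to each round. Their strategies are offers and cutoffs in $[0,1]$, which do not depend on the offers previously refused. A strategy's fitness is its expected discounted payoff in the whole game. Each population follows the replicator dynamics with uniform noise, at level $\delta_{\rm I}$ for proposers and $\delta_{\rm II}$ for responders.

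Let $P_n$ be the probability of reaching round $n$, and $R_n$ the conditional probability of a refusal there. Let $v_n$ and $w_n$ be the values of a refusal to that round's responder and proposer, in round-$n$ money. Then $v_n+w_n\le\rho$.

Up to an additive constant, fitness in round $n$ is $P_n\rho^{n-1}$ times the payoff in the game of Section 5 with outside options $(v_n,w_n)$. At a rest point with $P_n>0$, round $n$ is therefore at a rest point of that game, with both noise levels divided by $P_n\rho^{n-1}$. As in GBS, behavior that is rarely tested is governed mainly by noise.

**LEMMA 6.** *For all positive noise levels, the alternating-offers game and the game of Section 5 have rest points.*

*Proof.* Let $h$ be continuous on $[0,1]$, with a maximizer $\sigma_0$ such that $h(\sigma_0)-h(\sigma)\le L'|\sigma-\sigma_0|$. Fix a noise level $\delta'>0$. Since $1/|\sigma-\sigma_0|$ is not integrable, there is a unique $\Lambda(h)>\max h$ for which $\delta'/(\Lambda(h)-h)$ is a probability density. This density has an upper bound depending only on $\delta'$ and $L'$. It varies continuously with $h$ in the supremum norm, because $|\Lambda(h)-\Lambda(\tilde h)|\le\|h-\tilde h\|_\infty$.

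Apply this construction to the fitness function of every population. Responders' fitness satisfies the hypothesis with $L'=1$ and $\sigma_0=v_n$, which gives a density bound $N_{\rm II}$. When responders' densities obey this bound, proposers' fitness satisfies the hypothesis with $L'=1+N_{\rm II}$, which gives a density bound $N_{\rm I}$.

We thus have a map from the set of profiles of densities obeying these bounds into itself. This set is convex and compact in the product weak* topology. Fitness functions vary continuously, in the supremum norm, with the profile; discounting ensures this when $T=\infty$. The Schauder–Tychonoff theorem supplies a fixed point, and a fixed point is a rest point. ∎

**PROPOSITION 6.** *Let $\delta_{\rm II}\ge\delta_{\rm I}/K$. There is a constant $r\in(0,1)$, depending only on $\rho$ and $K$, such that at every rest point, in every round $n<T$ for which $\delta_{\rm II}\le(r\rho)^n$,*

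$$r\le R_n\le1-r,\qquad\int|\sigma-v_n|\,dx_n\le\frac{\delta_{\rm II}}{(r\rho)^n}.$$

*In particular, if $\delta_{\rm II}\le r\rho$, the players' expected payoffs sum to at most $1-r(1-\rho)$.*

*Proof.* By Lemma 4 and induction, every $P_n$ is positive. We first bound $v_n$ from below, whatever the effective noise in later rounds.

The responder of round $n<T$ is the proposer of round $n+1$. By (15), the density of her offers is an increasing function of their payoff. She therefore earns at least as much as she would from a uniformly random offer. Using $Y_{n+1}(\sigma)\ge\sigma-v_{n+1}$,

$$v_n\ge\rho\int_{v_{n+1}}^1(1-\sigma)(\sigma-v_{n+1})\,d\sigma\ge\frac{\rho(1-\rho)^3}6=:\underline v.$$

Let $r=1/(C\log(2/\underline v))$, with $C$ from Proposition 3. Suppose that $\delta_{\rm II}\le(r\rho)^n$ and, inductively, that $R_1,\dots,R_{n-1}\ge r$. The responders' effective noise in round $n$ is then at most $\delta_{\rm II}/(r\rho)^{n-1}\le r$, and the ratio of noise levels is unchanged. Proposition 3 gives both inequalities for round $n$. Finally, total payoffs are at most $1-R_1+\rho R_1$. ∎

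When $T=2$ we can say more. As $\delta_{\rm II}\to0$, the effective noise in the last round vanishes, so Proposition 5 gives $v_1\to\rho$ and $w_1\to0$. The opening offer therefore converges to $\rho$, just as backward induction prescribes. If also $\rho<\frac12$ and $\phi\to\infty$, Proposition 4 gives the limiting probability that this offer is refused. For $\rho=0.4$, it is 41%.

## 7. Conclusion

Subgame perfection makes two predictions about bargaining: the responder is offered as little as possible, and she accepts. In the finite games of GBS, noise upsets the first prediction and leaves the second almost intact. In the models studied here, the positions are reversed. Near misses wear away any premium that an incredible threat might earn. When the responder is pushed all the way down to a positive outside option, she has too little at stake to learn to say yes.

These results have limits. They rely on cutoff rules and diffuse noise. Lemma 3 uses differences between offers that are exponentially small in $1/\delta_0$, so it gives no useful estimate of how long the erosion takes, and it does not contradict calculations on a coarse grid. Proposition 2 shows that disagreement recurs, but not how often. Propositions 3–6 describe every rest point, but we have not shown that trajectories converge to rest points in those games.
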